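# High-Dimensional Signature Inversion: Recovering Paths from Two Signature Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A signature truncated at depth two keeps only the increments and signed areas of a path, and is usually considered too coarse to invert. We show that it determines a random path with many channels almost completely. If $x$ and $M$ are the first two signature levels of a $d$-dimensional Brownian motion on $[0,1]$, the curve $\exp(-(1-t)dM^{-1})x$ recovers the path with mean squared error $O(d^{-1/2})$ per channel. This order is optimal, even after time or lead-lag augmentation. Up to a logarithm, the same formula has the same accuracy for non-Gaussian martingales with dependent channels. For fractional Brownian motion with $H\in(1/4,1)$ the optimal error is $d^{-H+o(1)}$, and for the Ornstein–Uhlenbeck process it is $d^{-1/2+o(1)}$. At greater depths, the Brownian error decays with an exponent that grows linearly in the depth.

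## 1 Introduction

The full signature of a path determines it up to tree-like equivalence (Hambly and Lyons, 2010), and determines Brownian paths almost surely (Le Jan and Qian, 2013). Applications use only a few levels, since level $r$ of a path with $d$ channels has $d^r$ entries. When $d$ is large, depth two may be all that can be stored.

Kang, Lee and Han (2026) measure what truncation loses through the *posterior-sampling reconstruction error*. This is the mean squared distance between a path and a second path drawn from the prior conditioned on the same truncated signature. They study the logarithm of geometric Brownian motion (log-GBM), fractional Brownian motion (fBM) and the Ornstein–Uhlenbeck (OU) process, and bound the error by keeping only the signature coordinates that are linear in the path. For log-GBM at depth two, their bound is $2/15$ per unit variance in every dimension. They leave open the true error under signature conditioning, the behavior of higher-dimensional paths, and non-Gaussian priors.

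The discarded coordinates turn out to carry nearly all the information. We show that the depth-two error per channel tends to zero as $d$ grows, find its order, and attain that order with one matrix exponential. The order is not the one suggested by counting parameters: there are about $d/2$ coordinates per channel, but they resolve only about $\sqrt d$ frequencies.

Our contributions are the following.

- We give a closed-form inverse of the depth-two signature and bound its error for general martingales with many channels (Theorem 4). We also show that the depth-two lead-lag signature exactly determines a generic series with at most $d$ steps (Proposition 6).
- We prove that the depth-two error for log-GBM is of order $d^{-1/2}$ per unit variance (Theorem 8), and we find the sharp exponents for fBM and OU (Theorem 9).
- We place the Brownian exponent at depth $r$ between $r/2-O(\sqrt r)$ and $r-1$ (Theorem 10). Its exact value for $r\ge3$ is not determined here.

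## 2 Related work

### 2.1 Signature inversion

Reconstruction algorithms such as those of Lyons and Xu (2018) and Chang and Lyons (2019) gain accuracy by increasing the depth. At fixed depth, Améndola et al. (2019) and Pfeffer et al. (2019) study identifiability within finite-dimensional families of paths. The latter prove that level three identifies generic piecewise-linear paths with at most $d$ steps. They set level two aside because it is invariant under a large symplectic group (their Proposition 5.1). That invariance drives our lower bounds. Our upper bounds show that the prior removes the ambiguity below frequency $\sqrt d$.

The linear statistics of Kang et al. correspond, for Brownian motion, to the polynomial approximation of Foster et al. (2020). They need depth of order $\sqrt d$ to match our depth-two error. We know of no earlier fixed-depth bound on the per-channel error that tends to zero with $d$.

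### 2.2 Lévy area and resolvent methods

Dela Cruz and Oberhauser (2026) study the singular values of the Lévy area matrix, including their behavior in high dimension, and illustrate the coherent loops traced in its leading singular planes. Baryshnikov and Schlafly (2016) use eigenvectors of the area matrix to order the channels of cyclic signals.

We use several classical tools: the Fourier expansion of Lévy area (Kloeden et al., 1992), the energy identity for operators with rank-one Hermitian part (Livšic, 1954), Gaussian integration by parts for resolvents (Pastur and Shcherbina, 2011), and a Pohozaev multiplier (see Ros-Oton and Serra, 2014).

## 3 Preliminaries

### 3.1 Signature and augmentation

Paths take values in $\mathbb R^d$, start at zero and are indexed by $[0,1]$. The first two signature levels are
$$x=X_1,\qquad M=\int_0^1X_t\circ dX_t^\top,\qquad\text{and they satisfy}\qquad M+M^\top=xx^\top. \tag{1}$$
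Integrals are Stratonovich integrals, or those of the canonical lift for fBM (Coutin and Qian, 2002).

We write $S^{\le r}_{\rm TA}$ for the depth-$r$ signature of $(t,X_t)$. Thus $S^{\le2}_{\rm TA}$ is equivalent to $(x,M,\int_0^1X_t\,dt)$. The time lead-lag signature $S^{\le2}_{\rm TLL}$ uses two copies of a sampled path, with the lead copy moving before the lag copy. For a continuous semimartingale, its limit under mesh refinement is equivalent to $S^{\le2}_{\rm TA}$ together with the quadratic covariation $[X]_1$ (Flint et al., 2016).

### 3.2 Reconstruction error

**Definition 1** (Kang et al., 2026). Let $X$ and $\tilde X$ be conditionally independent and identically distributed given a statistic $\Phi$. Set
$$\mathcal E(\Phi)=\mathbb E\int_0^1|X_t-\tilde X_t|^2dt .$$

This is twice the least mean squared error of any $\Phi$-measurable estimate of the path.

We write $\|\cdot\|$ for Hilbert-space and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The space $L^2$ is $L^2(0,1)$. Inner products are linear in the first argument, and $M^+$ is the pseudoinverse.

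## 4 Closed-form signature inversion

### 4.1 The exponential inverse

**Lemma 2** (Energy identity). *Let $B$ be a bounded operator on a complex Hilbert space with $B+B^*=yy^*$, and let $\eta=\operatorname{Re}z>0$. Then $\|(1+zB)^{-1}\|\le|z|/\eta$. If $(1+zB)\psi=y+r$, then*
$$2\eta\|\psi\|^2=1-|1-z\langle\psi,y\rangle|^2+2\operatorname{Re}\big(\bar z\langle r,\psi\rangle\big). \tag{2}$$
*In particular, $\|(1+zB)^{-1}y\|^2\le1/(2\eta)$.*

*Proof.* The Hermitian part of $z^{-1}+B$ is at least $\eta/|z|^2$, which gives invertibility and the norm bound. For (2), pair the equation with $z\psi$ and take twice the real part. ∎

**Definition 3** (Exponential inverse). For $D>0$, set
$$\hat X_t=\exp\big(-(1-t)DM^+\big)\,x .$$

To see where this comes from, take Brownian motion and $D=d$. By the law of large numbers, $M/d$ sends $\int f\,dX$ approximately to $\int(Jf)\,dX$, where $Jf(u)=\int_u^1f$. The operator $-J^{-1}$ generates the shift semigroup, which carries $\mathbf 1_{[0,1]}$ to $\mathbf 1_{[0,t]}$. The difficulty is that $J^{-1}$ is unbounded, so this approximation cannot simply be inverted.

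**Theorem 4** (Inversion for martingales). *Let $D,\Lambda\ge1$. Let $X$ be a continuous martingale in $\mathbb R^d$ with $d[X]_t=a_t\,dt$, where for all $t$*
$$\|a_t\|\le\Lambda,\qquad \operatorname{tr}a_t\le\Lambda D,\qquad \mathbb E(\operatorname{tr}a_t-D)^2\le\Lambda D .$$
*Put $L=1$ if $a_t=a_0$ for all $t$, and $L=\log(eD)$ otherwise. Then*
$$\mathbb E\int_0^1|\hat X_t-X_t|^2dt\le C_\Lambda\sqrt{LD}.$$

The path itself has squared norm about $D/2$, so the relative error is $O(\sqrt{L/D})$. The covariance may be random and path-dependent, and the formula uses only the number $D$. Brownian motion is the case $D=d$, $L=\Lambda=1$.

The proof rests on the fact that the resolvent of $M$ computes the Laplace transform of the path.

**Lemma 5** (Resolvent approximation). *Under the assumptions of Theorem 4, for $s=1+i\omega$ with $\omega\in\mathbb R$,*
$$\mathbb E\Big|\big(I+\tfrac sDM\big)^{-1}x-\int_0^1e^{-s(1-t)}dX_t\Big|^2\le C_\Lambda\min(L|s|^2,D).$$

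*Proof.* See Appendix A.1. ∎

*Proof of Theorem 4.* By (1), $Mv=0$ implies $x^\top v=0$ and then $M^\top v=0$. So $(\ker M)^\perp$ contains $x$ and is mapped bijectively to itself by $M$. On this space $M^{-1}+M^{-\top}=M^{-1}xx^\top M^{-\top}\succeq0$. Hence $|\hat X_t|\le|x|$ for all $t\le1$.

Set $X_t=0$ for $t<0$. Then
$$\int_0^\infty e^{-su}\hat X_{1-u}\,du=\frac{x-(I+sM/D)^{-1}x}{s},\qquad \int_0^\infty e^{-su}X_{1-u}\,du=\frac{x-\int_0^1e^{-s(1-t)}dX_t}{s}.$$
Plancherel's theorem and Lemma 5 give
$$\mathbb E\int_0^\infty e^{-2u}|\hat X_{1-u}-X_{1-u}|^2du\le C\int_{\mathbb R}\min\Big(L,\frac D{\omega^2}\Big)d\omega=4C\sqrt{LD}.$$
Restrict the integral to $u\le1$. ∎

Letting $d\to\infty$ and using exchangeability, we see that the time-one increments and Lévy areas of an infinite sequence of independent Brownian motions determine all their paths almost surely.

### 4.2 Exact inversion of short series

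**Proposition 6** (Lead-lag inversion). *Let $0=X_0,X_1,\dots,X_n\in\mathbb R^d$ have linearly independent increments $\Delta_j$. No other series with $n$ steps starting at zero has the same $S^{\le2}_{\rm TLL}$.*

*Proof.* The mixed lead-lag blocks of level two are $P=\sum_jX_{j-1}\Delta_j^\top$ and $P+V$, where $V=\sum_j\Delta_j\Delta_j^\top$. Independence gives $\Delta_i^\top V^+\Delta_j=\delta_{ij}$, so $PV^+\Delta_j=X_{j-1}$. Thus $PV^+$ is nilpotent and $(I+PV^+)\Delta_j=X_j$. Starting from $X_n$, the recursion
$$X_{j-1}=X_j-(I+PV^+)^{-1}X_j$$
returns the series. Any competitor also has $\operatorname{rank}V=n$, so the same recursion applies to it. ∎

## 5 Posterior-sampling reconstruction error analysis

### 5.1 Sharp rate for log-GBM

Let $X_t=\nu t+\Sigma^{1/2}B_t$, where $B$ is a standard Brownian motion in $\mathbb R^d$. The pair $(\nu,\Sigma)$ is independent of $B$. It may have any prior under which $\Sigma$ is positive definite and $\mathbb E\operatorname{tr}\Sigma<\infty$. Let $\varepsilon_r(d)$ be the value of $\mathcal E(S_{\rm TA}^{\le r})/d$ for $B$ itself.

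**Lemma 7** (Reduction to Brownian motion). *The statistic $(S^{\le r}_{\rm TA},\Sigma)$ has error $\varepsilon_r(d)\,\mathbb E\operatorname{tr}\Sigma$.*

*Proof.* Signatures transform equivariantly under linear maps. Apply $(t,y)\mapsto(t,\Sigma^{-1/2}(y-tX_1))$. This shows that the statistic is equivalent to $(\Sigma,X_1,S^{\le r}_{\rm TA}(b))$, where the bridge $b_t=B_t-tB_1$ is independent of $(\Sigma,X_1)$. The conditional covariance of $X_t$ is therefore $\Sigma^{1/2}\operatorname{Cov}(b_t\mid S^{\le r}_{\rm TA}(b))\Sigma^{1/2}$. By rotation invariance, the expectation of the middle factor is a multiple of the identity. ∎

**Theorem 8** (Sharp depth-two error for log-GBM). *There is an absolute constant $C$ such that, for every $d\ge1$ and every prior as above,*
$$\frac{\mathbb E\operatorname{tr}\Sigma}{16\pi^2\sqrt d}\le\mathcal E(S^{\le2}_{\rm TLL})\le\frac{C\,\mathbb E\operatorname{tr}\Sigma}{\sqrt d}.$$
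*If $\Sigma$ is known, the same bounds hold for $S^{\le2}_{\rm TA}$.*

*Proof.* Since $[X]_1=\Sigma$, it suffices by Lemma 7 to bound $\varepsilon_2(d)$. The upper bound follows from Theorem 4.

For the lower bound, let $Z_k=\int_0^1e^{-2\pi ikt}dB_t$ for $k\ge1$. These are independent standard complex Gaussian vectors, independent of $B_1$. The Fourier expansion of the bridge gives
$$\int_0^1b_t\,dt=-\sum_{k\ge1}\frac{\operatorname{Im}Z_k}{\pi k},\qquad \int_0^1b_t\circ db_t^\top=\sum_{k\ge1}\frac{\operatorname{Im}(Z_kZ_k^*)}{\pi k}, \tag{3}$$
with imaginary parts taken entrywise. Let $m_k$ be the least mean squared error for $Z_k$ given $S^{\le r}_{\rm TA}$. For $r\ge2$, Parseval's identity gives
$$d\,\varepsilon_r(d)=\pi^{-2}\sum_{k\ge1}m_k/k^2. \tag{4}$$

Take $r=2$, fix $k$, and put
$$q=\frac{Z_k-Z_{k+1}}{\sqrt2},\qquad w=\frac{Z_k+Z_{k+1}}{\sqrt2},\qquad \alpha=\frac1{2k+1}.$$
The vectors $q$ and $w$ are independent and standard. The vector $u=Z_k/k+Z_{k+1}/(k+1)$ is a fixed multiple of $p=w+\alpha q$, and
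$$\frac{Z_kZ_k^*}k+\frac{Z_{k+1}Z_{k+1}^*}{k+1}=\alpha k(k+1)\,uu^*+2\alpha\,qq^* .$$
By (3), the signature is a function of $B_1$, the other $Z_j$, the vector $p$, and the unordered pair $\{q,-q\}$. Given all of these, the conditional mean of $q$ is $q\tanh(2\alpha\operatorname{Re}q^*p)$. Its second moment is at most
$$\mathbb E\big[|q|^2(2\alpha\operatorname{Re}q^*p)^2\big]=2\alpha^2\mathbb E|q|^4+4\alpha^4\mathbb E|q|^6\le d\,(4\alpha^2d+24\alpha^4d^2).$$
For $k\ge k_0=\lceil2\sqrt d\rceil$ we have $\alpha^2d\le1/16$, so this is at most $d/2$. Since $\mathbb E|q|^2=d$, it follows that $m_k+m_{k+1}\ge d/2$. Hence
$$\sum_{k\ge1}\frac{m_k}{k^2}\ge\frac12\sum_{k\ge k_0}\frac{m_k+m_{k+1}}{(k+1)^2}\ge\frac d{4(k_0+1)}\ge\frac{\sqrt d}{16}.\qquad∎$$

### 5.2 Sharp exponents for fBM and OU

**Theorem 9** (Depth-two error for fBM and OU). *Let the $d$ channels be independent copies of one of the following processes, with fixed parameters and $\sigma>0$:*

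- *drifted fBM $\nu t+\sigma B^H_t$ with $H\in(1/4,1)$;*
- *the OU process $dX_t=\kappa(\mu-X_t)dt+\sigma dB_t$ with $\kappa>0$, for which we set $H=1/2$.*

*For every $\delta>0$ there are $c,C>0$, independent of $d$, such that*
$$c\,d^{-H}\le\frac1d\,\mathcal E(S^{\le2}_{\rm TA})\le C\,d^{-H+\delta}.$$

*Proof.* See Appendices A.2 and A.3. ∎

The resolvent of the second level again estimates a family of Wiener integrals. Their integrands are no longer exponentials, so the proof must also show that they span the whole integrand space in a stable way.

### 5.3 Greater depths

**Theorem 10** (Linear growth of the exponent). *For every $r\ge2$ there is $c_r>0$ with $\varepsilon_r(d)\ge c_r\,d^{-(r-1)}$. If $q,k\ge1$ are integers with $2(q+k)+1\le r$, then*
$$\varepsilon_r(d)\le d^{-qk/(k+2)+o(1)}\qquad(d\to\infty).$$

*Proof.* See Appendix A.4. ∎

Choosing $k$ of order $\sqrt r$ gives the exponent $r/2-O(\sqrt r)$. Lemma 7 transfers both bounds to log-GBM with known $\Sigma$.

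## 6 Conclusion

The information lost by truncating a signature depends strongly on the number of channels. For log-GBM, fBM and OU, two levels recover the path as $d\to\infty$, and we have found the sharp exponent in each case. For martingales the recovery needs neither a Gaussian model nor training.

The exact exponent at depths $r\ge3$ remains open, as does the removal of the logarithm in Theorem 4 and of the factor $d^\delta$ in Theorem 9. Our results concern exactly observed signatures, and we report no experiments.

## A Proofs and auxiliary derivations

### A.1 Proof of Lemma 5

Constants depend only on $\Lambda$. Put $z=s/D$ and $\epsilon=|s|/\sqrt D$. Let $M_t$ be the second level on $[0,t]$, and set
$$R_t=(I+zM_t)^{-1},\qquad K_t=R_t-I,\qquad \rho_t=R_tX_t,\qquad \zeta_t=\int_0^te^{-s(t-u)}dX_u .$$
Lemma 2 gives the pathwise bounds $\|R_t\|\le|s|$ and $|\rho_t|^2\le D/2$. The Burkholder–Davis–Gundy (BDG) inequality, whose constants in Hilbert space are dimension-free, gives $\|\rho_1-\zeta_1\|_4\le C\sqrt D$. We may therefore assume $L\epsilon^2\le c_0$ for a small constant $c_0\le1$.

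Since $dM=X\,dX^\top+\frac12a\,dt$, Itô's formula gives
$$dK=-z\rho\,dX^\top R+\Gamma\,dt,\qquad d\rho=(R-z\rho\rho^\top)\,dX-s\rho\,dt+g\,dt, \tag{5}$$
where
$$\Gamma=-\tfrac z2RaR+z^2\rho\rho^\top aR,\qquad g=-\vartheta\rho-\tfrac z2Ra\rho+z^2(\rho^\top a\rho)\rho,\qquad \vartheta=z(\operatorname{tr}a-D)+z\operatorname{tr}(Ka).$$
The pathwise bounds imply $|g|\le C\sqrt D(|\vartheta|+\epsilon^2)$.

**Step 1: the size of $K$.** Let $\tau$ be the first time at which $\|K_t\|_F\ge\sqrt D$. Before $\tau$, both $\|a^{1/2}R\|_F$ and $\|Ra^{1/2}\|_F$ are at most $C\sqrt D$. So the martingale part of $K$ has quadratic variation rate at most $C|s|^2$, and $\Gamma$ has nuclear norm at most $C|s|$. By BDG and Markov's inequality,
$$\mathbb E\|K_{t\wedge\tau}\|_F^4\le C|s|^4,\qquad \mathbb P(\tau\le1)\le C\epsilon^4. \tag{6}$$

**Step 2: the trace term.** Let $\beta=\sup_{t\le1}\|\vartheta_t\mathbf 1_{t<\tau}\|_2$, which is finite. Let $N_t=-z\int_0^{t\wedge\tau}\rho\,dX^\top R$. The bound on $\Gamma$ gives
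$$\beta\le C\epsilon+|z|\sup_t\|\operatorname{tr}(N_ta_t)\|_2 .$$
We claim that
$$\|\operatorname{tr}(N_ta_t)\|_2\le CL|s|(1+\beta). \tag{7}$$

If $a_t=a_0$, then $\operatorname{tr}(N_ta_0)=-z\int_0^{t\wedge\tau}(Ra_0\rho)^\top dX$. Its norm is at most $C\epsilon|s|$, which proves (7).

In general, put $\tilde\rho_u=e^{i\omega(u\wedge\tau)}\rho_{u\wedge\tau}$ and $Y_t=\int_0^{t\wedge\tau}e^{-i\omega u}R_u^\top dX_u$. Then $N_t=-z\int_0^t\tilde\rho\,dY^\top$. The martingale $Y$ has quadratic variation rate at most $CD$, and (5) gives
$$\|\tilde\rho_u-\tilde\rho_v\|_2\le C(1+\beta)\sqrt{D|u-v|}.$$
Let $u_j=2^{-j}\lfloor2^ju\rfloor$ and $j_*=\lceil\log_2D\rceil$. For $u<1$, write
$$\tilde\rho_u=\sum_{j=1}^{j_*}(\tilde\rho_{u_j}-\tilde\rho_{u_{j-1}})+(\tilde\rho_u-\tilde\rho_{u_{j_*}}).$$
The $j$th summand is adapted and constant on dyadic intervals of length $2^{-j}$. It contributes to $N_t$ at most $2^j$ rank-one matrices, each of $L^2(\mathbb P)$ norm at most $C|z|D(1+\beta)2^{-j}$. Its contribution to $\operatorname{tr}(N_ta_t)$ therefore has norm at most $C|s|(1+\beta)$.

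The last term contributes a matrix whose Hilbert–Schmidt norm is at most $C|s|(1+\beta)/\sqrt D$ in $L^2(\mathbb P)$, while $\|a_t\|_F\le C\sqrt D$. This proves (7).

For small $c_0$, we can absorb $\beta$ and obtain $\beta\le C(\epsilon+L\epsilon^2)\le C\epsilon\sqrt L$.

**Step 3: comparison.** Since $d\zeta=dX-s\zeta\,dt$, on $\{\tau>1\}$ we have
$$\rho_1-\zeta_1=\int_0^{1\wedge\tau}e^{-s(1-t)}\big[(K-z\rho\rho^\top)\,dX+g\,dt\big].$$
By (6), the right side has second moment at most $C(|s|^2+D\beta^2)\le CL|s|^2$. By Cauchy–Schwarz and (6), the event $\{\tau\le1\}$ contributes at most $CD\epsilon^2=C|s|^2$. ∎

### A.2 Auxiliary results for Gaussian channels

In this subsection the channels are centered and $\sigma=1$. Put $h=\frac12-H$, and let $W^\alpha$ be the $L^2$-Sobolev space of order $\alpha$ on $(0,1)$. For $|\alpha|<1/2$, extension by zero is bounded on $W^\alpha$.

Let $\mathcal H$ be the complex space of Wiener integrands of one channel. It equals $W^h$ with an equivalent norm (Jolis, 2007, for fBM). For fBM, $\langle f,g\rangle=\int(Af)\bar g$, where $A$ is the Fourier multiplier $c_H|\xi|^{2h}$. Define
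$$\mathbf 1=\mathbf 1_{[0,1]},\qquad \mathcal Kf(t)=\langle f,\mathbf 1_{[0,t]}\rangle .$$
For fBM, $(\mathcal Kf)'=Af$ on $(0,1)$. For OU, differentiating the covariance $(e^{-\kappa|t-u|}-e^{-\kappa(t+u)})/2\kappa$ shows that $F=\mathcal Kf$ satisfies
$$F'=f+Y,\qquad Y'=\kappa^2F,\qquad Y(1)=-\kappa F(1). \tag{8}$$
In both cases $\mathcal K$ is injective and bounded from $\mathcal H$ to $W^{1-h}$. As an operator on $\mathcal H$, its $j$th singular value is therefore at most $Cj^{-2H}$.

Fix a real orthonormal basis of $\mathcal H$ starting with a multiple of $\mathbf 1$. Let $G$ be the standard Gaussian matrix with $d$ rows defined by $Gf=\int f\,dX$. For real step functions $f,g$ and $i\ne j$,
$$\mathbb E[M^{ij}(Gf)_i(Gg)_j]=\int\mathcal Kf\,d(\mathcal Kg)=\langle\mathcal Kf,g\rangle .$$
Together with (1), this gives
$$\mathcal K+\mathcal K^*=\mathbf 1\mathbf 1^*,\qquad x=G\mathbf 1,\qquad M^\top=G\mathcal KG^\top,$$
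where the last expression is the $L^2(\mathbb P)$ limit of its finite-dimensional compressions.

**Lemma 11** (Resolvent on the imaginary axis). *For real $\lambda$,*
$$\|(1+i\lambda\mathcal K)^{-1}\|\le C(1+|\lambda|)^{1/(2H)}.$$

*Proof.* Let $(1+i\lambda\mathcal K)f=g$. Since $\mathcal K$ is compact, it suffices to bound $\|f\|$. By conjugation and a Neumann series, we may assume that $\lambda$ exceeds a positive constant. Put $n=\lambda^{1/(2H)}$.

*OU.* Substitute $f=g-i\lambda F$ in (8). Gronwall's inequality, run backward from $t=1$, gives $\|F\|\le C(|F(1)|+\|g\|)$. The constant is uniform because the term $-i\lambda F$ does not change $|F|$. Also,
$$|F(1)|^2=2\operatorname{Re}\langle\mathcal Kf,f\rangle=2\operatorname{Re}\langle F,g\rangle .$$
Hence $\|F\|\le C\|g\|$, and $\|f\|\le Cn\|g\|$.

*fBM.* If $u\in W^1$ and $u(0)=0$, then
$$\operatorname{Re}\int_0^1(1-t)\,(Au)\,\bar u'\,dt=H\|u\|^2. \tag{9}$$
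To see this, extend $u$ by zero and translate the point $1$ to the origin. The weight becomes $-t$ and kills the jump of $u$, and $-tu'$ has Fourier transform $(\xi\hat u)'$. Integration by parts gives
$$\operatorname{Re}\int|\xi|^{2h}\hat u\,\overline{(\xi\hat u)'}=\big(\tfrac12-h\big)\int|\xi|^{2h}|\hat u|^2 .$$
These integrals converge because $\xi\hat u$ is bounded, $(\xi\hat u)'\in L^2\cap L^\infty$ on the line, and $H>1/4$.

Let $\chi=\lambda\mathcal K(1+\lambda\mathcal K)^{-2}$, and let $\|v\|=1$. By Lemma 2, the $W^h$ and $W^{1-h}$ norms of $\chi v$ are $O(1)$ and $O(\lambda)$. Those of $\mathcal K\chi v$ are $O(1/\lambda)$ and $O(1)$. We bound $\|A\chi v\|_{L^2}$ by $C\|\chi v\|_{W^{2h}}$ if $h\ge0$, and by $\|\mathcal K\chi v\|_{W^1}$ if $h<0$. In both cases interpolation gives
$$\|A\chi v\|_{L^2}\le Cn^h\|v\| .$$

Apply (9) to $u=\chi\mathcal Kf$, for which $u'=A\chi g-i\lambda Au$. The second term contributes nothing to the real part, so
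$$\|u\|^2\le Cn^{2h}\|\mathcal Kf\|\,\|g\| .$$
From $\lambda\mathcal Kf=i(f-g)$ we get $\lambda u=(\frac i{1+i})^2f+O(\|g\|)$. Since $\lambda n^{2h}=n$, we conclude that $\|f\|^2\le Cn(\|f\|+\|g\|)\|g\|$. Thus $\|f\|\le Cn\|g\|$. ∎

Set $f_z=(1+z\mathcal K)^{-1}\mathbf 1$ and $Q(z)=\mathcal K(1+z\mathcal K)^{-1}$. Let $I_0=[-1,1]$ and $I_j=\{2^{j-1}<|\lambda|\le2^j\}$ for $j\ge1$, and put $n_j=2^{j/(2H)}$. Define
$$U_j:L^2(I_j)\to\mathcal H,\qquad U_jc=(2\pi)^{-1/2}\int_{I_j}c(\lambda)f_{i\lambda}\,d\lambda .$$
Let $\Pi$ subtract from a function its mean over $[0,1]$.

**Lemma 12** (Stable synthesis). *We have $\sum_jU_jU_j^*=1$. As a map into $L^2$, the operator $\Pi\mathcal KU_j$ has norm at most $Cn_j^{-H-1/2}$.*

*Proof.* For $g\in\mathcal H$, the function $\langle Q(z)g,g\rangle$ has nonnegative real part on $\operatorname{Re}z\ge0$. By Lemma 11 it is analytic across the imaginary axis, where direct multiplication gives $Q+Q^*=f_{i\lambda}f_{i\lambda}^*$. Since $\ker\mathcal K^*=\ker\mathcal K=0$, the range of $\mathcal K$ is dense, and so $zQ(z)\to1$ strongly as $z\to+\infty$. The Herglotz representation gives
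$$\|g\|^2=\frac1{2\pi}\int|\langle g,f_{i\lambda}\rangle|^2d\lambda,$$
which is the first claim.

The second claim is immediate for $j=0$. For $j\ge1$, write $m=2^j$ and $n=n_j$. Let $\|c\|=1$ and $g_l=U_j((i/\lambda)^lc)$ for $l=0,1,2$. Then $\|g_l\|\le Cm^{-l}$. Since $\mathcal Kf_{i\lambda}=(\mathbf 1-f_{i\lambda})/(i\lambda)$, we have $\Pi\mathcal Kg_l=\Pi g_{l+1}$. Interpolation between $W^h$ and $W^{1-h}$ gives
$$\|\Pi g_{l+1}\|_{W^\alpha}\le Cm^{-l}n^{\alpha+h-1}\qquad(h\le\alpha\le1-h,\ l=0,1).$$
If $h\le0$, take $l=0$ and $\alpha=0$.

If $0<h<1/4$, we use regularity for the restricted fractional Laplacian: $A:W^{2h}\to L^2$ is an isomorphism (Grubb, 2015). By duality,
$$\|g_1\|_{L^2}\le C\|Ag_1\|_{W^{-2h}}\le C\|\Pi g_2\|_{W^{1-2h}}\le Cm^{-1}n^{-h}=Cn^{-H-1/2}.\qquad∎$$

Define the error form
$$\mathcal V(f)=d^{-1}\,\mathbb E\big|Gf-\mathbb E[Gf\mid S_{\rm TA}^{\le2}]\big|^2\le\|f\|^2 .$$

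**Lemma 13** (Averaged resolvent approximation). *Let $d$ be large, $1\le n\le d$, $m=n^{2H}$, $0<\eta\le m$ and $\ell=m/\eta$. Then*
$$\int_{-m}^m\mathcal V(f_{\eta+i\lambda})\,d\lambda\le\frac{C\ell^2\big(\ell+n\log(e\ell)\big)}d .$$

*Proof.* For $z=\eta+i\lambda$, estimate $Gf_z$ by $\rho=Rx$, where $R=(I+zM^\top/d)^{-1}$. Lemma 2 gives $\|R\|\le2\ell$ and $|\rho|^2\le d/(2\eta)$. We bound $\mathbb E|\rho-Gf_z|^2$ uniformly over finite-dimensional compressions of $\mathcal K$. Fatou's lemma then gives the claim.

**Step 1: energy comparison.** Put $\psi=d^{-1}\mathbb E[G^\top\rho]$ and $r=(1+z\mathcal K)\psi-\mathbf 1$. Then
$$d^{-1}\mathbb E|\rho-Gf_z|^2=\big(d^{-1}\mathbb E|\rho|^2-\|\psi\|^2\big)+\|\psi-f_z\|^2 .$$
Both $\psi$ and $f_z$ have norm at most $(2\eta)^{-1/2}$, and $\|\psi-f_z\|\le2\ell\|r\|$. Apply (2) to $\rho$, then Jensen's inequality, then (2) to $\psi$:
$$\frac{2\eta}d\,\mathbb E|\rho|^2\le1-|1-z\langle\psi,\mathbf 1\rangle|^2\le2\eta\|\psi\|^2+2|z|\,\|r\|\,\|\psi\| .$$
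Therefore
$$d^{-1}\mathbb E|\rho-Gf_z|^2\le C\ell\eta^{-1/2}\|r\|. \tag{10}$$

**Step 2: integration by parts.** Let $\phi=\mathbf 1-\frac zd\mathcal KG^\top\rho$ and $\tilde\phi=-\frac zd\mathcal K^\top G^\top R^\top\rho$. The derivative of $\rho$ in a direction $\dot G$ is $R\dot G\phi-\frac zdRG\mathcal K\dot G^\top\rho$. Gaussian integration by parts gives $d\,\psi=\mathbb E[(\operatorname{tr}R)\phi+\tilde\phi]$. Since $\mathbb E\phi=\mathbf 1-z\mathcal K\psi$,
$$r=d^{-1}\,\mathbb E\big[\operatorname{tr}(R-I)\,\phi+\tilde\phi\big]. \tag{11}$$
Note that $G\phi=\rho$ and $G\tilde\phi=(R^\top-I)\rho$.

**Step 3: the size of $\phi$ and $\tilde\phi$.** Let $P_k$ project onto the span of $\mathbf 1$ and the first $\lfloor k\rfloor$ left singular vectors of $\mathcal K$. Put $T_k=(1-P_k)\mathcal K=-(1-P_k)\mathcal K^\top$. Then
$$\operatorname{tr}T_k=0,\qquad\|T_k\|\le Ck^{-2H},\qquad\|T_k\|_F^2\le Ck^{1-4H}.$$
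Take $P=P_{d/4}$ and $T=T_{d/4}$. The three variables
$$d^{2H-1/2}\|TG^\top\|,\qquad d^{2H-1}\|GTG^\top\|,\qquad\sqrt d\big/s_{\min}(G|_{\operatorname{ran}P})$$
have bounded fourth moments. For the first two this follows from the Hanson–Wright inequality and a net of the sphere in $\mathbb R^d$ (Vershynin, 2018). The third is the standard inverse-moment bound for a Gaussian matrix with $d$ rows and at most $d/2$ columns.

Now $(1-P)\phi=-\frac zdTG^\top\rho$ and $|z|\le2d^{2H}$. So the first two variables control $\sqrt d\,\|(1-P)\phi\|$ and $|G(1-P)\phi|$ in terms of $|\rho|$. The third then controls $\|P\phi\|$, because $G\phi=\rho$. The same argument applies to $\tilde\phi$. Thus there is a variable $\Xi$, not depending on $z$, with $\|\Xi\|_2\le C$ and
$$\|\phi\|\le\Xi\eta^{-1/2},\qquad\|\tilde\phi\|\le\Xi\ell\eta^{-1/2}. \tag{12}$$

**Step 4: the trace.** Let $\pm i\alpha_j$ be the nonzero eigenvalues of the skew part of $M^\top/d$. Replacing $M^\top$ by its skew part changes $R$ by a matrix of rank at most one and norm at most $4\ell$. Hence
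$$|\operatorname{tr}(R-I)|\le4\ell+2\sum_j\Big|\frac{z^2\alpha_j^2}{1+z^2\alpha_j^2}\Big| .$$
The $j$th summand is at most $Cm^2\alpha_j^2$ if $m\alpha_j\le1/2$, and it is always at most $|z|/\min_\pm|z\pm i/\alpha_j|$. Therefore
$$\int_{-m}^m|\operatorname{tr}(R-I)|\,d\lambda\le Cm\big(\ell+\mathcal N\log(e\ell)\big),\qquad\mathcal N=\sum_j\min(1,m^2\alpha_j^2).$$
The skew part of $M^\top$ differs from $GT_nG^\top$ by a matrix of rank at most $n+2$. So
$$\mathcal N\le n+2+m^2d^{-2}\|GT_nG^\top\|_F^2,\qquad\text{and hence}\qquad\|\mathcal N\|_2\le Cn .$$
Combine (10)–(12), integrate in $\lambda$, and apply Cauchy–Schwarz to $\Xi\mathcal N$. ∎

### A.3 Proof of Theorem 9

By scaling, take $\sigma=1$.

**Upper bound.** We may assume that $d$ is large. A rotation of $\mathbb R^d$ moves the common mean into one channel, whose error is $O(1)$. So we may also assume that the channels are centered.

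Identify $\mathcal V$ with its operator on $\mathcal H$. Since $\int X_t\,dt$ is observed, Lemma 12 gives
$$\Big(\frac{\mathcal E}{2d}\Big)^{1/2}=\|\Pi\mathcal K\mathcal V^{1/2}\|_F\le C\sum_jn_j^{-H-1/2}\Big(\int_{I_j}\mathcal V(f_{i\lambda})\,d\lambda\Big)^{1/2}, \tag{13}$$
where $\Pi\mathcal K$ is viewed as a map into $L^2$.

Fix $j$, and write $m=2^j$ and $n=n_j$. On $I_j$, Lemma 11 gives $\|Q(i\lambda)\|\le Cn/m$. Moreover,
$$f_{\eta+i\lambda}=(1+\eta Q(i\lambda))^{-1}f_{i\lambda}. \tag{14}$$
Taking $\eta=m/n$ and using Lemma 2 gives $\|f_{i\lambda}\|^2\le Cn/m$. So the $j$th integral in (13) is at most $Cn$.

If $n\le\sqrt d$, take instead $\eta=d^{-\delta/4}m/n$ and $k=\lceil4/\delta\rceil$. The $k$th finite difference of (14) in $\eta$ shows that $f_{i\lambda}$ lies within $Cd^{-1}\|f_{i\lambda}\|$ of
$$\sum_{l=1}^k(-1)^{l-1}\binom kl f_{l\eta+i\lambda}.$$
Lemma 13 then bounds the $j$th integral by $Cd^{\delta}n^3/d$. Since $0<H<1$, the right side of (13) is at most
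$$Cd^{\delta/2}\sum_jn_j^{-H}\min(1,n_j/\sqrt d)\le Cd^{(\delta-H)/2}.$$

**Lower bound.** Let $G$ represent the centered channels, and let $p_0$ be their mean function. Put $\Omega=(\mathcal K-\mathcal K^*)/2$. The signature is a function of $G\Omega G^\top$ and of $Gp$ for $p\in\{\mathbf 1,1-t,p_0\}$. Let $\mathcal V$ now be the error form given these data.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$, and put $v_k=\varphi(t)e^{2\pi ikt}$. Then $\|v_k\|\asymp k^h$, and there are $\gamma_k\asymp k^{-2H}$ with
$$\|\mathcal Kv_k+i\gamma_kv_k\|\le C\gamma_k\|v_k\|/k. \tag{15}$$
For OU this follows from two integrations by parts. For fBM, write
$$\mathcal Kv_k(t)=\frac{c_H}{2\pi}\int(e^{i\xi t}-1)\frac{|\xi|^{2h}}{i\xi}\,\hat\varphi(\xi-2\pi k)\,d\xi .$$
The range $|\xi-2\pi k|>\pi k$ contributes less than any power of $1/k$. On the remaining range, expand $\xi^{-2H}$ about $2\pi k$. The part containing $e^{i\xi t}$ equals $-i\gamma_kv_k$ up to $O(\gamma_kk^{h-1})$ in $W^h$. The constant part is $O(\gamma_kk^{-2})$, because $\varphi(0)=\varphi'(0)=0$. This proves (15).

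For each of the three functions $p$, the function $\mathcal Kp$ is smooth inside $(0,1)$. So $\langle v_k,p\rangle=\int v_k(\mathcal Kp)'$ decays faster than any power of $1/k$. Projecting $v_k$ off these functions and normalizing gives a unit vector $v$ orthogonal to all three, with
$$\Omega v=-i\gamma_kw,\qquad\|w-v\|\le C/k .$$
Let $E$ be the real span of $\operatorname{Re}v$ and $\operatorname{Im}v$. Skew-symmetry gives $\langle w,\bar v\rangle=0$, so $|\langle v,\bar v\rangle|\le C/k$. For large $k$, the spaces $E$ and $\Omega E$ are therefore planes at angle $O(1/k)$.

Let $\mathsf S$ act as $-1$ on $E$ and as $+1$ on $(\Omega E)^\perp$, and apply it to every row of $G$. This preserves $G\Omega G^\top$ and the three vectors $Gp$, and it reverses the sign of $Gw$.

The map $\mathsf S$ is the identity on the orthogonal complement of $E+\Omega E$, and is within $O(1/k)$ of an orthogonal map. It therefore changes the law of one row by $O(k^{-2})$ in relative entropy. By Pinsker's inequality, it changes the law of $G$ by at most $1/4$ in total variation once $k\ge C\sqrt d$.

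For a small constant $c$, we have $|Gw|\ge c\sqrt d$ with probability at least $3/4$. On that event, any estimate of $Gw$ from the data errs by at least $c\sqrt d$ either at $G$ or at its image. It thus errs by that much with probability at least $1/4$. Hence $\mathcal V(w)\ge c^2/4$, and $\mathcal V(v_k)\ge c'k^{2h}$ for $k\ge C\sqrt d$.

Finally, $Gv_k=-\int X_tv_k'(t)\,dt$ for the centered path, and $(v_k'/k)_{k\ge1}$ is a Bessel sequence in $L^2$. Therefore
$$\mathcal E/d\ge c\sum_{k\ge C\sqrt d}k^{2h-2}\ge c\,d^{-H}.\qquad∎$$

### A.4 Proof of Theorem 10

**Lower bound.** Let $\xi_t\in\mathbb R^N$ be the depth-$r$ log-signature of time-augmented Brownian motion on $[0,t]$, in the Lyndon basis and without its deterministic time coordinate. Then $N\le C_rd^r$. The parabolic Hörmander condition holds, so $\xi_t$ has a bounded density (Nualart, 2006, Chapter 2). It also has finite variance, so its differential entropy $\operatorname{Ent}(\xi_t)$ is finite.

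Group translations have Jacobian one in these coordinates. Chen's identity therefore gives the mutual information
$$I(\xi_1;B|_{[0,1/2]})=\operatorname{Ent}(\xi_1)-\operatorname{Ent}(\xi_{1/2})\le rN\log2 .$$
The inequality holds because each coordinate scales as $t^a$ with $a\le r$.

Let $n=\lceil rN/d\rceil$, and take the first $n$ normalized Karhunen–Loève coefficients of each channel on $[0,1/2]$. By the Gaussian rate-distortion bound, their total mean squared error is at least $nd\,e^{-2I/(nd)}\ge nd/4$. Each has weight at least $c/n^2$ in the path norm. Hence $\varepsilon_r(d)\ge c/n\ge c_rd^{-(r-1)}$.

**Upper bound.** Fix $\delta\in(0,1)$. From the first $d-1$ channels, take a bounded number of disjoint blocks of size $b\asymp d$. Let $\mathcal P_q$ be the span of the running signature coordinates of level at most $q$ in time and these channels. Put $\tau_q=b^{-q(1-\delta)}$. Call an event *overwhelming* if it fails with probability smaller than any power of $1/d$.

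**Lemma 14** (Approximation by running signatures). *For each deterministic $g\in W^1$, with overwhelming probability uniformly in $g$, there is $p\in\mathcal P_q$ with*
$$\|p-g\|_{L^2}\le C\tau_q\|g'\|_{L^2},\qquad\sup|p-g|\le C\sqrt{\tau_q}\,\|g'\|_{L^2}.$$
*The function $p$ is built from a bounded number of prescribed blocks.*

*Proof.* For $q=0$, take $p=g(0)$. Assume the claim for $q$. Divide $[0,1]$ into intervals $J_i$ whose length is a large constant times $\tau_q$. Applying the claim to trapezoid functions gives $\phi_i\in\mathcal P_q$ with $\phi_i\ge1/2$ on $J_i$ and $\|\phi_i\|_{L^2}^2\le C\tau_q$. When $q=0$, use one interval and $\phi_1=1$.

Condition on the blocks used so far. With a fresh block $Y^1,\dots,Y^b$, set
$$p(t)=g(0)+\frac1b\sum_{j=1}^b\sum_i\Big(\int_{J_i}\frac{g'}{\phi_i}\,dY^j\Big)\int_0^t\phi_i\,dY^j .$$
Then $p\in\mathcal P_{q+1}$, and $v=p-g$ is centered and lies in the second Wiener chaos. Its increments satisfy $\operatorname{Var}(v_t-v_u)\le\varpi[u,t]$, where
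$$\varpi(dt)=\frac8b\sum_i\|g'\|_{L^2(J_i)}^2\,\phi_i(t)^2\,dt,\qquad\varpi[0,1]\le Cb^{-\delta}\tau_{q+1}\|g'\|^2_{L^2}.$$

Let $\bar v$ interpolate $v$ linearly on a grid of mesh comparable to $\tau_{q+1}$. Use hypercontractivity, together with Kolmogorov's criterion in the clock $\varpi$. They show that each of
$$\tau_{q+1}\|\bar v'\|_{L^2}^2,\qquad\tau_{q+1}^{-1}\|v-\bar v\|_{L^2}^2,\qquad\sup|v-\bar v|^2$$
is $O(\varpi[0,1])$ in every $L^a(\mathbb P)$ with $a<\infty$. So, with overwhelming probability, $v-\bar v$ meets both required bounds and $\|\bar v'\|_{L^2}\le b^{-\delta/4}\|g'\|_{L^2}$.

Repeat the construction for $-\bar v$ with another fresh block. After $\lceil4(q+1)/\delta\rceil$ rounds, the leftover function meets both bounds too. ∎

For fixed smooth $f$, it follows that with overwhelming probability
$$\operatorname{dist}_{L^2}(f,\mathcal P_{q+k-1})\le C\tau_q^k\|f^{(k)}\|_{L^2}. \tag{16}$$
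Indeed, approximate $f'$ by some $\tilde p$ using induction on $k$. Then apply Lemma 14, with fresh blocks, to $f-\int_0^\cdot\tilde p$.

Let $\omega=2\pi n$ and $f(t)=e^{-i\omega t}$. Among functions $p=1+\int_0^\cdot\tilde p$ with $\tilde p$ in the complex span of $\mathcal P_{q+k-1}$, minimize $\|p'+i\omega p\|_{L^2}$. By the shuffle identity, the inner products in this least-squares problem are determined by the signature of the first $d-1$ channels at depth $2(q+k)+1\le r$. So are the coefficients of its minimum-norm solution.

The minimum is always at most $\omega$. By (16) applied to $f'$, it is at most $C\tau_q^k\omega^{k+2}$ with overwhelming probability. Variation of constants gives $\sup|p-f|\le\|p'+i\omega p\|_{L^2}$.

The integral of $p$ against the last channel is a function of $S^{\le r}_{\rm TA}$, and $p$ is independent of that channel. It therefore estimates the last entry of $Z_n$ with mean squared error at most $C\tau_q^{2k}n^{2k+4}$. By (4) and exchangeability,
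$$\varepsilon_r(d)\le C\sum_{n\ge1}n^{-2}\min\big(1,\tau_q^{2k}n^{2k+4}\big)\le C\tau_q^{k/(k+2)}.$$
Since $\delta$ was arbitrary, the theorem follows. ∎
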